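# A Sharp Age of Information Guarantee for Earliest Served First Serve Scheduling of Many Sources with a Common Service Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ equally important Poisson sources with arbitrary rates that share one exponential server with a common service rate. Gamgam and Akar proposed the Earliest Served First Serve (ESFS) policy for this system and evaluated it for at most five sources. We determine how far ESFS can be from the optimum when $N$ is large. The worst case, over all arrival rates, of the ratio of its average Age of Information (AoI) to that of the best causal policy converges to an explicit constant $r=1.3871\ldots$ as $N\to\infty$. In the same limit, every non-preemptive per-source scheduler that observes buffer occupancies but not packet replacements has a worst-case ratio above $1.33$. Hence the guarantee of ESFS can be lowered by less than $4.2\%$ within this class. The worst-case ratio of First Source First Serve (FSFS) exceeds $1.535$ in the limit.

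## 1 Introduction

The AoI of a source is the time since the generation of its freshest packet held by the monitor [1], [2]. When several sources share a server, a natural design keeps only the newest waiting packet of each source. This is Single Buffer Per-Source Queueing (SBPSQ). We consider the following non-preemptive schedulers for it:

- **FSFS** serves the non-empty buffers in the order in which they became non-empty.
- **ESFS** serves the non-empty buffer whose source was selected least recently.
- An **age-agnostic** policy may use the entire history of services and of which buffers are non-empty, but it does not observe replacements. It may know the rates, randomize, and idle. FSFS and ESFS are work-conserving examples.

Gamgam and Akar [3] obtained the exact AoI distributions under FSFS and ESFS, and found numerically that ESFS is better when the service rate is common. Their matrices grow factorially with $N$, and they do not compare with an optimal policy. It therefore remained unknown how much a better scheduler could gain.

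For equal weights, a common exponential service time, and $N\to\infty$, our contributions are as follows:

- The worst-case ratio of ESFS to the optimum, over all arrival rates, tends to $r=1.3871\ldots$. The optimum may use time stamps, idling, and preemption.
- No age-agnostic policy brings this ratio down to $1.33$, and for FSFS it exceeds $1.535$.

Section 2 reviews earlier work. Section 3 studies a single update cycle. Section 4 states and proves the main theorem. Section 5 evaluates the limits, and Section 6 concludes.

## 2 Related Work

Per-source replacement was studied in [4], and FSFS with two sources in [5]. For stochastic arrivals, randomized policies with approximation factors $4$ [6], [7] and $3$ [8] are known. Those results allow weights and heterogeneous service and hold for every $N$, but the policies are tuned to the rates. With synchronized arrivals, an additive guarantee is proved in [9] through the age of served information, which we also use.

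The closest works are [3] and those of Jiang et al. on slotted systems with unit service times. The bounds in [10] place round robin within a factor $2$ of the optimum for equal weights. They also show that it is asymptotically optimal when $N$ grows with fixed per-source rates. Reference [11] singles out the regime of fixed total load as the difficult one, and our worst case lies there.

Reference [11] also solves the single-source problem with a price per transmission. A threshold policy for its Poisson version appears in [12]. Our Lemma 2 adapts these solutions, and we claim no novelty for its idea. We know of no earlier approximation ratio for ESFS.

## 3 Gated Cycles

Let $X$ be exponential with mean $u$, and consider a source that is served at time $\max(X,\tau)$. Put
$$x=\tau/u,\qquad y=u/\tau,\qquad p=e^{-x},\qquad \alpha=1-(1+x)p,$$
$$m=E\max(X,\tau)=\tau+up,\qquad b=m-u,\qquad a=E[X;X\le\tau]=u\alpha,\qquad k=\sqrt{m^2-u^2}.$$
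Define
$$R(x)=\frac{\tau^2+2u^2+2ab}{m^2+u^2}=\frac{x^2+2+2\,(1-(1+x)e^{-x})(x-1+e^{-x})}{(x+e^{-x})^2+1},\qquad r=\sup_{x>0}R(x),\tag{1}$$
$$H=r(m^2+u^2)-\tau^2-2u^2-2ab\ \ge 0 .$$
The functions $m,b,a,k$ are homogeneous of degree one in $(u,\tau)$, and $H$ is homogeneous of degree two. We write $m(y),H(y)$, etc., for their values at $(u,\tau)=(y,1)$. Let $G$ be the convex function
$$G(d)=2.4\,d^2\quad(0\le d\le0.16),\qquad G(d)=0.768\,(d-0.08)\quad(d\ge0.16).$$

**Lemma 1.** *Let $\tau=1$.*

1. *$1.3871<r<1.3872$, and the supremum is attained at some $y_*\in(0.318,0.32)$.*
2. *$H(y)\ge m(y)\,G(|y-y_*|)$.*
3. *$0.932\le k\le1$ and $(k(y)-k(y_*))^2\le H(y)/38.4$.*
4. *$ap\le y/9$, $\ |(ap)'|\le1/4$, $\ y|\alpha(y)-\alpha(y_*)|\le|y-y_*|$, and $p\le0.304\,m$.*

*Proof.* Primes denote derivatives in $y$. We begin with two bounds.

First, $1-k^2=2p(\sinh x-x)/x^2\ge0$. This is at most $y^2\le 1/9$ for $x\ge3$. By comparing power series, it is at most $(x/3)e^{-x+x^2/20}<0.13$ for $x\le3$. Thus $0.932\le k\le1$.

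Second, at the maximum of $a=\alpha/x$ we have $e^x=1+x+x^2$. There $x>1.79$ and $a=xp$, so $a<0.3$ everywhere.

*Parts 1 and 2.* Treat $r$ temporarily as a parameter in $[1.3871,1.3872]$. For $y\ge0.6$ we have $m\ge1.113$ and $b\le0.514$. Since $H=(r-1)(2ym+b^2)-(1-k^2)-2ab$,
$$H-mG(y-0.318)\ge0.3056\,m+0.387\,b^2-0.6\,b-0.13>0.\tag{2}$$
For $y\le0.6$ we use $H''=2r+pP+p^2Q$, where
$$P=2x^4+(2r-4)x^3-4x^2-8x-8,\qquad Q=8x^3+(r+2)(4x^2+4x+2).$$
On $x\ge5/3$, $P$ increases and $p^2Q$ decreases. For $x\in[5/3,2.5]$ we get $pP>-4.3$ and $p^2Q>1.68$, and for $x\ge2.5$ we get $P>0$. Hence $H$ is convex on $(0,0.6]$.

The function $pP$ is log-concave where it is positive, because $P/x^4$ is concave. It exceeds $1.2$ at $x=2.63$, and it exceeds $2.5$ at $x=2.9$ and $x=7$. Also $p^2Q>1.07$ at $x=2.9$. Therefore $H''\ge5$ for $y\in[1/7,0.38]$.

To six decimals,
$$H(0.32)=1.130717\,r-1.568492,\qquad H'(0.32)=1.007576\,r-1.391899\in(0,0.006).$$
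So the minimizer lies in $(0.318,0.32)$, and the minimum is at least $H(0.32)-0.006^2/10$. The minimum is negative at $r=1.3871$ and positive at $r=1.3872$. With (2), this proves part 1.

For $y\le0.38$, part 2 follows from $H''\ge5$, convexity, and $m<1.03$. On $[0.38,0.6]$ the function $mG(y-0.318)$ is convex, so it suffices to compare it with tangents of $H$ at endpoints:

| Interval | Tangent at | Tangent at the endpoints | $mG(y-0.318)$ at the endpoints |
|---|---|---|---|
| $[0.38,0.45]$ | $0.4$ | $>0.011,\ >0.045$ | $<0.010,\ <0.044$ |
| $[0.45,0.6]$ | $0.5$ | $>0.046,\ >0.178$ | $<0.044,\ <0.173$ |

The remaining range is covered by (2).

*Part 3.* We have $k(y_*)\in(0.962,0.963)$, so $|k(y)-k(y_*)|\le0.04$. By part 2 this suffices when $|y-y_*|\ge0.16$.

Otherwise $y\le0.48$, where $0\le-kk'=y-m(1+x)p\le y-(1+x)p$. The last expression is at most $0.233$, since its derivative $1-x^3p$ is negative on $[0.233,0.48]$. Hence $|k'|\le1/4$, and part 2 applies again.

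*Part 4.* At the maximum of $\alpha p$ we have $e^x=1+2x$ and $x>1$, so $\alpha p=x/(1+2x)^2<1/9$. The other claims follow from
$$(ap)'=\alpha(1-\alpha)-x^2p^2,\qquad (y\alpha)'=1-(1+x+x^2)p\in[1-3/e,\,1],$$
together with $\alpha(y_*)<0.83$ and $m/p=e^x+1/x\ge ex+1/x\ge2\sqrt e$. ∎

## 4 Analytical Results

Source $i$ generates packets as an independent Poisson process of rate $\lambda_i$. Service times are exponential with rate $\mu$. We choose the time unit so that $\mu=N$, and write $u_i=1/\lambda_i$. A bar denotes an average over the $N$ sources. Identical sources with $u_i=u$ have load $\rho=1/u$.

We generate service completions by a Poisson process of rate $N$, whose points we call *ticks*. A tick has no effect on an idle server.

Let $\Delta_\pi$ be the long-run expected AoI under policy $\pi$, averaged over the sources. Let $\Delta_{\rm opt}$ be its infimum over all causal policies, allowing arbitrary buffers, idling, and preemption.

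**Theorem 1.** *In this model:*

1. *$\displaystyle\lim_{N\to\infty}\ \sup_{\lambda_1,\dots,\lambda_N}\Delta_{\rm ESFS}/\Delta_{\rm opt}=r=1.3871\ldots$*
2. *For identical sources with $u=0.283$, every sequence of age-agnostic policies $\pi_N$ satisfies $\liminf_N\Delta_{\pi_N}/\Delta_{\rm opt}>1.33$.*
3. *For identical sources with $u=0.4$, $\ \Delta_{\rm FSFS}/\Delta_{\rm opt}\to1.5357\ldots$*

The *age of served information* [9] is reset when a packet is selected rather than when it is delivered. Under a non-preemptive SBPSQ policy, each reset of the AoI follows one independent service time later. The two averages therefore differ by $1/N$.

### 4.1 The Optimal Policy

**Lemma 2.** *For all $N$, all rates, and all $\kappa\ge0$,*
$$\Delta_{\rm opt}\ge L_\kappa:=\overline{\sqrt{u^2+\kappa^2}}-\kappa^2/2.$$
*For identical sources with fixed $u<1$, $\ \Delta_{\rm opt}\to(1+u^2)/2$.*

*Proof.* Fix a source with AoI $\Delta$, and let $Z\le\Delta$ be the age of its newest generated packet. Put $g=\sqrt{u^2+\kappa^2}$ and $\theta=g-u$. Define the concave function $f$ by $f(0)=0$ and $f'(z)=\max(g-z,u)$, so that $f(\theta)=\kappa^2/2$. Consider
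$$V=\min\{f(\Delta),\ \kappa^2/2+f(Z)\}.$$

Between events, $V$ grows at rate at least $f'(\Delta)$. An arrival lowers it by at most $u(\Delta-\theta)_+$. Apart from deliveries, its drift is thus at least $f'(\Delta)-(\Delta-\theta)_+=g-\Delta$. A delivery lowers it by at most $\kappa^2/2$. The mean of $V$ is bounded and the total delivery rate is at most $N$. Averaging over time and sources gives the bound.

For identical sources, $\kappa^2=1-u^2$ gives $\Delta_{\rm opt}\ge(1+u^2)/2$. Conversely, accept a packet only if it arrives at least $1+\varepsilon-u$ after the last accepted packet of its source, and serve accepted packets in order of arrival. The AoI is $E[Y^2/2+YS]/EY$, where $Y=1+\varepsilon-u+X$ and $S$ is the system time. It suffices to show $ES^2\to0$ and then let $\varepsilon\to0$.

The queue found by an accepted packet is the supremum, over $z\ge0$, of accepted arrivals minus ticks in the preceding $z$ time units. After division by $N$, this difference has mean at most $-\varepsilon'z$ for some $\varepsilon'>0$ and large $N$. The sources are independent renewal processes, so its eighth central moment is $O((1+z)^4/N^4)$. Summing the resulting tail bounds over a grid of mesh $\eta$ shows that the scaled supremum has $L^2$ norm $O(\eta)+o(1)$. Hence $ES^2\to0$. ∎

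### 4.2 First Source First Serve (FSFS) Policy

Take identical sources with fixed $u<1$. The number $q$ of non-empty buffers, with an extra state for the idle server, is a birth–death chain with rates $(N-q)/u$ and $N$. Given a busy server, $N-q$ is a truncated Poisson variable with parameter $Nu$. Thus $q/N\to1-u$, and the wait $D$ of a source joining the queue tends to $1-u$ in $L^2$.

The time between selections is $X+D$. The selected packet has age $\min(D,X')$, where $X'$ is an independent copy of $X$. Therefore
$$\Delta_{\rm FSFS}\to\frac{1+u^2}{2}+u\left(1-e^{-(1-u)/u}\right).\tag{3}$$
With Lemma 2, this proves part 3 of Theorem 1.

### 4.3 Earliest Served First Serve (ESFS) Policy

Take any sequence of stationary systems with $N\to\infty$. A waiting source is selected within $N$ ticks, so $\Delta_{\rm ESFS}\le\bar u+1+1/N$. Since $\Delta_{\rm opt}\ge L_0=\bar u$, the ratio is at most $4/3+o(1)$ when $\bar u\ge3$. We therefore assume $\bar u\le3$.

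Since $\Delta_{\rm opt}\ge L_1\ge1/2$, the upper bound follows if every subsequence has a further subsequence on which
$$\Delta_{\rm ESFS}\le rL_\kappa+o(1)\quad\text{for some }\kappa.\tag{4}$$

**Step 1: gates.** An *epoch* is a selection or a tick of the idle server. In any interval, the numbers of epochs and ticks differ by at most one. Let $\langle\cdot\rangle$ denote the average over epochs. "With high probability" refers to this probability measure.

Consider a selection at time $s$. Call a source *old* as long as it has not been selected at or after $s$. Old sources have priority over all others. We attach the following variables to the selection:

- $u$ is the mean interarrival time of the selected source, and $X$ is the time until its next arrival.
- The *gate* $\tau$ is the time until the first tick at which no old source is waiting.
- $Y=\max(X,\tau)+D$ is the time until the source is selected again.
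- $I=1\{X>\tau\}$. Note that $D=0$ when $I=0$.

A superscript $+$ refers to the next selection of the same source. All variables are zero at idle ticks.

Given the past, $X$ is independent of $\tau$. The gate ends $s+\tau$ are nondecreasing in $s$, because a source that is old for one selection is old for later ones. Each of $\tau$ and $D$ spans at most $N$ ticks. They therefore have bounded moments, and $\tau\le1+o(1)$ with high probability. The intervals $Y$ of each source partition time, so
$$\langle f(u)Y\rangle=\overline{f(u)}\quad\text{for every }f,\qquad \langle u^2\rangle=\langle uX\rangle\le3.\tag{5}$$

At an epoch, call a source *held* if the gate of its last selection is still running, and *released* otherwise. The arrivals of a held source since its last selection have not yet influenced the schedule. Condition on the rest of the history. Let $\ell_i$ be the time since that selection if source $i$ is held. If it is released, let $\ell_i=0$ when its buffer is empty and $\ell_i=\infty$ otherwise.

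The sources then become non-empty independently. By Chebyshev's inequality and monotonicity, the fraction that are non-empty at some time in $(s,s+t]$ equals
$$F(t)=1-\frac1N\sum_i e^{-(t+\ell_i)/u_i}$$
up to $o(1)$, uniformly in $t$, with high probability. Likewise, $(s,s+t]$ contains $N(t+o(1))$ ticks, uniformly for bounded $t$. One old source is selected at each tick before the gate ends, and none is waiting when it ends. Hence
$$F(\tau)=\tau+o(1)\quad\text{with high probability.}\tag{6}$$

Pass to a subsequence along which the law of $\tau$ and the bounded averages used below converge. Let $\tau_0\le\tau_1\le1$ be the endpoints of the support of the limit law, and let $\bar v=\lim\overline{\max(u,0.4)}$. Define the concave decreasing function
$$\varphi(t)=\int_0^1(1-t)^z\,dz=\frac{t}{-\ln(1-t)}.$$

**Lemma 3.** *$\langle D^2\rangle\to0$. Moreover, if $\tau_0\le0.8$, then $\bar v\ge\varphi(\tau_0)$.*

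*Proof.* Fix $\eta<\varepsilon/2$. Call an epoch *early* if $\tau\le\eta$ and an old source is waiting at every tick in $(s+\eta,s+\varepsilon]$. Every epoch in $(s+\eta,s+\varepsilon-\eta)$ then has a gate longer than $\eta$. So the early epochs in an interval of length $\varepsilon/2$ lie within $\eta$ of each other. Their probability is therefore at most $2\eta/\varepsilon+o(1)$.

Suppose $D>\varepsilon$ and $X\le K$. Let $s+t$ be the last tick before $s+X$ at which no old source is waiting, so that $\tau\le t\le K$. An old source is selected at every tick in $(s+t,s+t+\varepsilon]$. With high probability,
$$F(t)\le t+o(1),\qquad F(t+\varepsilon)-F(t)\ge\varepsilon-o(1).$$
Concavity gives $F'(t)\ge1-o(1)$. The Cauchy–Schwarz inequality gives $-F''\ge(F')^2$. Thus $F(t)\ge t+t^2/2-o(1)$, which forces $t=o(1)$, and the epoch is early.

By (5), $X>K$ has probability at most $1/K$. Letting $\eta\to0$ and $K\to\infty$ shows that $D\to0$ in probability, and hence in $L^2$.

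For $t\le0.8$, the function $v\mapsto e^{-t/v}$ is increasing and concave on $v\ge0.4$. Hence $F(t)\ge1-e^{-t/\bar v}-o(1)$. The second claim is trivial if $\bar v\ge1$, so let $\bar v<1$. For small $\varepsilon$, $F(t)-t$ is then bounded away from zero on $[\eta,\varepsilon]$. Thus, outside an event of vanishing probability, every epoch with $\tau\le\eta$ is early, and the limit law has no atom at zero.

By (6), each point $t\in(0,0.8]$ of the support satisfies $t\ge1-e^{-t/\bar v}$, that is, $\bar v\ge\varphi(t)$. The claim follows by continuity. ∎

Lemma 3 and (5) give $\langle f(u)m\rangle=\overline{f(u)}+o(1)$ whenever $f(u)=O(1+u)$. In particular, $\langle m\rangle\to1$.

**Step 2: an identity for the AoI.** Let $A$ be the age of the packet taken at the source's next selection. The usual area calculation gives
$$\Delta_{\rm ESFS}=\langle Y^2/2+AY^+\rangle+1/N.$$
If $I=1$, then $A\le D$. If $I=0$, the schedule uses only the fact that some packet arrived during the gate. Given $u$, $\tau$ and $I=0$, the age $A$ is therefore independent of $\tau^+$ and has mean $\hat a=a/(1-p)$.

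Now $E\max(X,\tau)^2/2+ua=\tau^2/2+u^2$. With $b^+=b(u,\tau^+)$, Lemma 3 yields
$$\Delta_{\rm ESFS}=\langle\tau^2/2+u^2+ab\rangle+C+o(1),\qquad C=\langle\hat a(1-I)b^+-ab\rangle.\tag{7}$$
Put $h=\langle H\rangle$. Completing the square gives
$$2(\Delta_{\rm ESFS}-rL_\kappa)=-h+r\Big\langle\big(m-\sqrt{u^2+\kappa^2}\big)^2\Big\rangle+2C+o(1).$$
Since $m=\sqrt{u^2+k^2}$, claim (4) follows once we prove, in the limit,
$$r\langle(k-\kappa)^2\rangle+2C\le h.\tag{8}$$

From now on we omit $o(1)$ terms and use $\tau_0\le\tau\le\tau_1$ as if it held surely. This is justified by the moment bounds of Step 1, since the integrands are Lipschitz in $\tau$ with constant $O(1+u+\tau)$.

Let $w=u-y_*\tau$ and $W=\langle m|w|\rangle$. Lemma 1 and $\tau\le1$ give $H\ge m\tau G(|w|/\tau)\ge mG(|w|)$. By Jensen's inequality, and because $w\ge u-0.32$,
$$h\ge G(W),\qquad h\ge0.768\,(\bar v-0.4).\tag{9}$$

We need two bounds on $C$. For each source, $\tau$ and $\tau^+$ have the same law, and $a,\hat a,b$ increase with $\tau$. The rearrangement inequality gives $\langle ab^+\rangle\le\langle ab\rangle$ and $\langle\hat ab^+\rangle\le\langle\hat ab\rangle$.

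Write $\hat a(1-I)=a+\hat a(p-I)$. Use $E[I\mid u,\tau]=p$, $\ ap\le u/9$, and $\partial_\tau b=1-p\le\tau/u$. For any $t\le\tau_0$, we obtain
$$C\le\langle\hat a(p-I)(b^+-b(u,t))\rangle\le\langle ap\,(b(u,1)-b(u,t))\rangle\le\frac{1-t^2}{18}.\tag{10}$$
The second rearrangement inequality and the convexity of $b$ in $\tau$ give
$$C\le\langle\hat aI(b-b^+)\rangle\le\langle aI(\tau-\tau^+)\rangle.\tag{11}$$

**Step 3: systems far from the worst case.** For $t\le\tau_0$ we have $k\in[0.932t,1]$. Take $\kappa$ to be the midpoint of this interval. By (10), the left side of (8) is at most
$$B(t)=\frac r4(1-0.932t)^2+\frac{1-t^2}{9}.$$
The function $B$ is convex and $\varphi$ is concave. At the endpoints of $[0,0.8]$,
$$B(0)<0.458<0.768(\varphi(0)-0.4),\qquad B(0.8)<0.0625<0.768(\varphi(0.8)-0.4).$$
Hence $B\le0.768(\varphi-0.4)$ on $[0,0.8]$.

If $\tau_0\le0.8$, then Lemma 3 and (9) prove (8) with $t=\tau_0$. If $\tau_0>0.8$ and $h\ge0.0625$, take $t=0.8$.

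**Step 4: the range of the gates.** It remains to treat $\tau_0>0.8$ and $h<0.0625$. By (9), $W<0.162$, and so
$$h\ge2.39\,W^2.\tag{12}$$

Idle ticks now have vanishing probability. So do selections made by an idle server, since each follows a selection whose gate is a single service time. Almost all epochs are therefore ticks, which see time averages. By Little's law, the mean fraction of released non-empty sources is $\langle D\rangle\to0$.

Let $\tau^-$ be the fraction of held sources at an epoch. Gates end in order, so the held sources are those of the last $N\tau^-$ selections. The epoch $\lfloor tN\rfloor$ places back occurred $t+o(1)$ time units ago. With high probability, its gate is still running if $t<\tau_0$ and has ended if $t>\tau_1$. Thus $\tau^-\in[\tau_0,\tau_1]$, and the held sources have lags $\ell_i$ spread evenly over $[0,\tau^-]$.

Fix $v>0$, and put $M(t)=1-m(v,t)$ and $d_\pm=\overline{(u-v)_\pm}$. Replace each $u_i$ by $v$ in (6), and use $0\le\partial_ue^{-z/u}\le4/(e^2z)$. This gives
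$$1-\tau=e^{-\tau/v}\left[v(1-e^{-\tau^-/v})+1-\tau^-\right]+\delta,$$
or equivalently,
$$M(\tau)=e^{-\tau/v}M(\tau^-)+\delta,\qquad-\frac{4d_-}{e^2\tau}\le\delta\le\frac{4d_+}{e^2\tau}.\tag{13}$$

Let $T=1/m(y_*)>0.986$ and choose $v=u_*:=y_*T<0.316$. Then $M(T)=0$ and $M'(t)=-(1-e^{-t/u_*})$. Put
$$z_0=(T-\tau_0)_+,\qquad z_1=(\tau_1-T)_+.$$
Apply (13) to epochs with $\tau$ arbitrarily close to $\tau_0$, where $M(\tau^-)\le M(\tau_0)$. Do the same at $\tau_1$, where $M(\tau^-)\ge M(\tau_1)$. We obtain
$$z_0\le\frac{4d_+}{0.8\,e^2(1-e^{-0.8/u_*})^2}\le0.8\,d_+,\qquad z_1\le\frac{4d_-}{Te^2(1-e^{-T/u_*})^2}\le0.61\,d_-.$$
Since $u-u_*=w+y_*(\tau-T)$, we also have
$$d_+\le\langle mw_+\rangle+0.32z_1,\qquad d_-\le\langle mw_-\rangle+0.32z_0.$$
Solving these linear inequalities gives
$$\Lambda:=z_0+z_1\le1.01\,W.\tag{14}$$

Let $\tau_c$ be the midpoint of $[T-z_0,T+z_1]$, and take $\kappa=k(y_*)\tau_c$. Part 3 of Lemma 1, (12), and (14) give
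$$r\langle(k-\kappa)^2\rangle\le r\left(\Lambda/2+\sqrt{h/38.4}\right)^2\le0.331\,h.\tag{15}$$

**Step 5: the correlation term.** Let $\xi$ be the value of $aI$ at the previous selection of the same source. Let $\alpha_*=\alpha(y_*)$, and let $c=\alpha_*(1-T)$ be the value of $ap$ at $(u_*,T)$. Since $\langle\xi\rangle=\langle ap\rangle$, inequality (11) reads
$$C\le\langle(ap-c)(\tau-\tau_c)\rangle-\langle(\xi-c)(\tau-\tau_c)\rangle.\tag{16}$$
Here $|\tau-\tau_c|\le\Lambda/2$. Part 4 of Lemma 1, together with $m\ge0.8$ and $c/T<0.012$, gives
$$\langle|ap-c|\rangle\le\langle|w|\rangle/4+0.012\Lambda\le0.3125\,W+0.012\Lambda.$$

For the last term of (16), let $\beta(t)=N^{-1}\sum\alpha_i$. The sum is over the sources that are released and empty at time $t$, and $\alpha_i$ is the value of $\alpha$ at their last selection. Such a source receives a packet at rate $1/u_i$, and it then contributes $\xi=u_i\alpha_i$ at its next selection.

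Over a block of $\lfloor\eta N\rfloor$ epochs, the sum of $\xi$ therefore equals $N\int\beta\,dt+o(N)$ in mean. Indeed, the martingale error has variance $O(N)$, and only $o(N)$ released sources are waiting at either end of the block.

Since $s+\tau$ is nondecreasing and $\tau$ is stationary, the mean absolute change of $\tau$ between consecutive epochs is at most $2/N$. Freezing $\tau$ within each block thus costs $O(\eta)$. Letting $\eta\to0$, we get
$$|\langle(\xi-c)(\tau-\tau_c)\rangle|\le\frac\Lambda2\,E|\beta-c|.$$

The released fraction is $1-\tau^-$, and $|\tau^--T|\le\Lambda$. A selection leaves its source released and empty for a mean time $pu$. Little's law and part 4 of Lemma 1 give
$$E|\beta-c|\le\alpha_*\Lambda+\langle pu|\alpha-\alpha_*|\rangle\le0.83\Lambda+\langle p|w|\rangle\le0.83\Lambda+0.38\,W.$$
Consequently,
$$2C\le\Lambda\,(0.6925\,W+0.842\Lambda)\le1.56\,W^2\le0.653\,h.$$
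Adding (15) proves (8), and with it the upper bound in part 1 of Theorem 1.

**Step 6: tightness.** Take identical sources with fixed $u<0.497$. Then $\bar v<\varphi(0.8)$, so Lemma 3 gives $\tau_0>0.8$, which is all that (13) requires. With $v=u$, its error term vanishes, and it gives $M(\tau_0)\le0\le M(\tau_1)$. Hence $\tau$ converges to the root of $m(u,\tau)=1$, and $C\to0$. By (7) and Lemma 2,
$$\Delta_{\rm ESFS}/\Delta_{\rm opt}\to R(x),\qquad\text{where }x+e^{-x}=\rho.\tag{17}$$
The choice $u=u_*$ gives the limit $r$. This completes the proof of part 1. ∎

**Remark.** For unequal rates, the proof does not show that the gates converge to a constant. It shows that any fluctuation costs less than the slack $h$ created by the unequal rates.

### 4.4 Arbitrary Age-agnostic Policies

**Theorem 2.** *For every $N$, identical sources, and every age-agnostic policy $\pi$,*
$$\Delta_\pi\ge4.7\,u-7.637\,u^2 .$$

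*Proof.* Fix a source and measure time in units of $u$. A cycle between its selections has length $X+D$. Here $X$ is a unit exponential time until the buffer fills, and $D$ is the wait that follows.

Replacements do not affect the policy's observations. Given those observations, the packet selected at the end of the cycle therefore has mean age $z'=1-e^{-D}$. Let $z\in[0,1]$ be the corresponding mean at the start of the cycle.

Let $J$ be the conditional mean of the integral, over the cycle, of the age of served information minus $4.7$. With $\zeta=4.7-z-X$,
$$J+3.75(z'-z)=\Big[\tfrac12(D-\zeta)^2+3.75(1-e^{-D})\Big]-\tfrac12(4.7-z)^2-3.75z.\tag{18}$$
We claim that for every $D\ge0$ the bracket is at least
$$U(\zeta)=\zeta^2/2\quad(\zeta\le2.6),\qquad U(\zeta)=3.75-5e^{-\zeta}\quad(\zeta>2.6).$$

Let $\zeta\ge2.6$. At $D=0$ the bracket is $\zeta^2/2\ge U(\zeta)$. At an interior minimum, $t=3.75e^{-D}$ satisfies $t\le1$ and $te^{-t}=3.75e^{-\zeta}$, so $t<0.43$. The value there is
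$$3.75-3.75e^{-\zeta}e^t(1-t/2)\ge3.75-4.6e^{-\zeta}.$$
At $\zeta=2.6$ this exceeds $\zeta^2/2$, so the claim holds for all $\zeta\ge2.6$. It extends to $\zeta<2.6$ because the bracket minus $\zeta^2/2$ is nonincreasing in $\zeta$.

Average over $X$ and write $l=2.1-z$. Given the past, the mean of (18) is at least
$$\Phi(z)=3.75-(1.97+5e^{-2.6}\,l)\,e^{-l}-\tfrac12(4.7-z)^2-3.75z.$$
This function is concave on $[0,1]$, with $\Phi(0)>-7.632$ and $\Phi(1)>-7.637$.

Sum over the cycles begun before time $t$. The terms $z'-z$ telescope. The unfinished cycle costs $O(1+\max X^2)$, whose mean is $o(t)$. The average age of the source is thus at least $4.7$ minus $7.637$ times its selection rate. In the present time unit, the selection rates average at most $u$ over the sources. Returning to the original unit proves the theorem. ∎

At $u=0.283$ the bound exceeds $0.7184$, while $\Delta_{\rm opt}\to0.54004\ldots$ by Lemma 2. This proves part 2 of Theorem 1.

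## 5 Numerical Examples

The table gives limiting ratios to the optimum for identical sources. The entries are evaluated from (3), (17), and Theorem 2.

| $x$ | Load $\rho$ | FSFS | ESFS | Age-agnostic lower bound |
|---|---|---|---|---|
| 2 | 2.135 | 1.521 | 1.322 | 1 (trivial) |
| 3 | 3.050 | 1.516 | 1.387 | 1.300 |
| 4 | 4.018 | 1.446 | 1.370 | 1.312 |
| 5 | 5.007 | 1.377 | 1.331 | 1.219 |

The ESFS ratio peaks at $\rho\approx3.18$. By Theorem 1, no unbalanced load is worse in the limit. Near the load $\rho=4$ used in [3], ESFS is about $37\%$ above the optimum, but less than $5\%$ above the best age-agnostic policy.

## 6 Conclusions

For many equally important Poisson sources with a common exponential service rate, the worst-case ratio of ESFS to the optimal average AoI is $1.3871\ldots$. ESFS achieves this without knowing the rates. The best age-agnostic guarantee lies between $1.33$ and this constant, so a substantially better guarantee requires leaving that class, for example by reading time stamps. Sharp ratios for fixed $N$, for heterogeneous service rates, and for age violation probabilities remain open.
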